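# NONPARAMETRIC DRIFT ESTIMATION WHEN THE COMMON NOISE DOMINATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ diffusions $dX_i=b(X_i)dt+\sqrt\rho\,dW_0+\sqrt{1-\rho}\,dW_i$, started at the same point and observed on $[0,1]$. We ask how much is gained, for estimating $b$ up to an additive constant, when the share $\rho$ of common noise tends to one. For a drift of Hölder regularity $s\ge1$, on an interval covered by the mean path, we prove that the minimax integrated squared risk has exact order $((1-\rho)/n)^{2s/(2s+1)}+(\log n)/n$, uniformly in $\rho\in[1/2,1)$. The gain thus saturates at an almost parametric rate, although no consistent estimator exists at $\rho=1$. The logarithm comes from small values of a local time and disappears when the error is measured in probability. When $1-\rho=o(n^{-1/(2s)})$, a projection estimator of the whole function satisfies a central limit theorem in $\mathbb L^2$ at rate $\sqrt n$. The limit is a randomly time-changed Brownian motion whose covariance attains the information bound.

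**MSC2020** *Subject classifications.* 62G05, 62M05, 60J55.

*Key words and phrases.* Common noise, Drift estimation, Local time, Minimax risk, Projection estimators.

## 1. Introduction

Consider $n$ real-valued processes, continuously observed on $[0,1]$, such that
$$dX_i(t)=b(X_i(t))\,dt+\sqrt\rho\,dW_0(t)+\sqrt{1-\rho}\,dW_i(t),\qquad X_i(0)=0,\tag{1}$$
where $W_0,\dots,W_n$ are independent Brownian motions and the drift $b$ is unknown.

For $\rho=0$, a drift of regularity $s$ is estimated at the usual rate $n^{-2s/(2s+1)}$ (see Comte and Genon-Catalot (2020), Denis *et al.* (2021)). Comte and Marie (2023) allow correlated Brownian motions, under a sparsity condition which excludes (1). Genon-Catalot and Larédo (2025) treat common noise with a parametric drift. Comte and Genon-Catalot (2025) study the regression analogue $Y_i=b(X_i)+\sqrt\rho\,\varepsilon_0+\sqrt{1-\rho}\,\varepsilon_i$ by generalized least squares and leave the nonparametric problem for (1) open. Comte and Neubert (2026) extend that study to repeated measurements.

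In the simulations of Comte and Genon-Catalot (2025), the error decreases when $\rho$ goes from $0.25$ to $0.75$. Indeed, their variance term on a space of dimension $m$, converted to an $\mathbb L^2$ norm, is of order $(1-\rho)m/n$. *How far does this benefit go in the system (1) which motivated their model?* The regression model cannot tell, because its design does not depend on $\rho$. In (1), the individual noises also create the design. As $\rho\to1$ the paths merge, and at $\rho=1$ only one path is observed.

We prove that the minimax risk for $b$ modulo constants has order
$$\Big(\frac{1-\rho}{n}\Big)^{2s/(2s+1)}+\frac{\log n}{n}.$$
We also find the rate in probability, and the limit law when $\rho$ is close to one. To our knowledge, this regime has not been considered before.

The following heuristic explains the saturation. For $\rho$ near one, $Z=(X_1-X_2)/\sqrt{1-\rho}$ approximately satisfies $dZ=b'(X_1)Z\,dt+d(W_1-W_2)$, where $\rho$ no longer appears. The data then give the *derivative* $b'$ in a noise of size $n^{-1/2}$, and recovering $b$ is an integration. The precision at a point is a weighted local time, whose inverse just fails to have a finite mean.

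Our contrast is a reweighted, continuous-time version of the one of Comte and Genon-Catalot (2025). Several other ideas are borrowed. Local time as a random amount of information is familiar for a single diffusion (Hoffmann (1999), Delattre and Hoffmann (2002)). Reweighting in order to stabilize a martingale bracket is used for adaptively collected data (Zhang *et al.* (2021)). The reading of a variance as an electrical resistance comes from block designs (Bailey and Cameron (2009)). The passage from nonlocal to local energies is in the spirit of Bourgain *et al.* (2001).

In Section 2, we build the estimator and bound its risk for linear functionals. Section 3 gives the minimax rates in expectation (Theorem 1) and in probability (Theorem 2). Section 4 contains the limit law (Theorem 3) and Section 5 some concluding remarks. Proofs are gathered in Section 6, and the classical results that they use are recalled in Section 7.

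## 2. Minimum contrast estimator

Throughout, $1/2\le\rho<1$ and $\delta=\sqrt{1-\rho}$. The value of $\rho$ is known, since it can be read from quadratic variations. The estimation set is $A=[a_0,a_1]$, with $a_0<a_1$ and $a_0a_1\neq0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L^2(A,dx)$, and
$$g^\circ=g-\frac1{|A|}\int_Ag,\qquad \mathbb L^2_\circ=\{g\in\mathbb L^2(A):g=g^\circ\}.$$
For $\psi\in\mathbb L^2_\circ$, we set $\Psi(x)=\int_{a_0}^x\psi$.

Let $s\ge1$, $L>0$ and $\alpha=2s/(2s+1)$. The class $\mathcal H$ consists of the functions $b:\mathbb R\to\mathbb R$ which are bounded by $L$, are $L$-Lipschitz, and satisfy $|b^{(k)}(x)-b^{(k)}(y)|\le L|x-y|^{s-k}$ for $k=\lceil s\rceil-1$. The positive constants $c,C,n_0$ depend only on $(s,L,A)$, and **never on $\rho$**. We always assume $n\ge n_0$.

### 2.1. Information and identifiability constraints

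The noise in (1) has covariance matrix $R=\delta^2\mathrm{Id}_n+\rho\mathbf 1\mathbf 1^\top$. Set $\varsigma^2=\rho+\delta^2/n\in[1/2,1]$ and $\bar g_t=n^{-1}\sum_ig(X_i(t))$. By Girsanov's theorem, for bounded $g$, the log-likelihood ratio $\log(d\mathbb P_{b+g}/d\mathbb P_b)$ is a stochastic integral, linear in $g$, minus half its bracket
$$\mathcal I(g)=\int_0^1g(\mathbf X_t)^\top R^{-1}g(\mathbf X_t)\,dt=\int_0^1\Big[\frac1{\delta^2}\sum_{i=1}^n\big(g(X_i(t))-\bar g_t\big)^2+\frac{\bar g_t^{\,2}}{\varsigma^2}\Big]dt.\tag{2}$$
As $\mathcal I(1)\le2$, the level of $b$ cannot be consistently estimated. Our target is therefore $b^\circ$.

For small $\delta$, all paths stay close to their mean $\bar X$ and may all miss a part of $A$. We therefore evaluate risks conditionally on the observable event
$$E=\{A\subset\bar X([0,1])\}.$$
The process $\bar X$ has a drift bounded by $L$ and diffusion coefficient $\varsigma$. By (A1) in Section 7, $\mathbb P_b(E)\ge c_E>0$ for all $n$, $\rho$ and $b\in\mathcal H$.

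### 2.2. Projection estimator

Divide $A$ into $m=\lceil|A|n^{3/5}/\delta\rceil$ bins $B_1,\dots,B_m$ of length $w$, so that $n^{-3/5}/2\le w/\delta\le n^{-3/5}$. Let $S_m$ be the space of the $g\in\mathbb L^2_\circ$ having a constant value $g_j$ on each $B_j$. The orthogonal projection $b_m$ of $b$ on $S_m$ satisfies $|b_m-b^\circ|\le Lw$ on $A$.

The first $\nu=\lfloor n^{9/10}\rfloor$ paths are used only to build weights. Let $N_j^0(t)$, resp. $N_j(t)$, be the number of indices $i\le\nu$, resp. $i>\nu$, such that $X_i(t)\in B_j$. With the convention $0/0=0$, set
$$p_j(t)=\frac{N_j^0(t)}{\nu}\mathbf 1_{\{N_j^0(t)/\nu\ge n^{-7/10},\ t\ge1/n\}},\qquad [g]_t=\frac{\sum_jp_j(t)g_j}{\sum_jp_j(t)}.$$
Let $\chi_t$ be the indicator of the event $\{N_j(t)\ge np_j(t)/2\text{ for all }j\}$. For $g\in S_m$, define
$$\|g\|_n^2=\frac1{\delta^2}\int_0^1\sum_jp_j(t)(g_j-[g]_t)^2dt,\qquad J(g)=\frac1w\sum_{j<m}(g_{j+1}-g_j)^2,$$
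$$\Gamma(g)=\frac1{\delta^2}\sum_j\sum_{i>\nu}\int_0^1\frac{\chi_t\,p_j(t)}{N_j(t)}(g_j-[g]_t)\mathbf 1_{B_j}(X_i(t))\,dX_i(t).$$
The quadratic form $Q(g)=\|g\|_n^2+n^{-2}J(g)$ is positive definite on $S_m$, and we set
$$\widehat b_m=\arg\min_{g\in S_m}\{Q(g)-2\Gamma(g)\}.$$
The associated bilinear forms are denoted by $\langle\cdot,\cdot\rangle_n$, $J(\cdot,\cdot)$ and $Q(\cdot,\cdot)$.

### 2.3. Risk bound for linear functionals

For $\psi\in\mathbb L^2_\circ$, let
$$V(\psi)=\sup_{g\in S_m\setminus\{0\}}\frac{\langle\psi,g\rangle^2}{Q(g)}.$$
This quantity is observable, and it is measurable with respect to $\mathcal G=\sigma(W_0,\dots,W_\nu)$.

**Proposition 1.** *Let $b\in\mathcal H$. There is an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\le n^{-4}$ such that, for every $\mathcal G$-measurable $\psi\in\mathbb L^2_\circ$,*
$$\mathbb E\big[\langle\psi,\widehat b_m-b_m\rangle^2\mathbf 1_{\Omega_n}\,\big|\,\mathcal G\big]\le5\,\frac{V(\psi)}n.$$

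No stability condition is required, although $m$ may be arbitrarily large compared with $n$.

## 3. Minimax rates

### 3.1. Local smoothing and trimmed estimator

For $h\in\mathbb H=\{2^{-k}|A|,\ k\ge0\}$, let $\Pi_h$ be the orthogonal projection on piecewise polynomials of degree $<s$ over the regular partition of $A$ with step $h$. Its kernel $K_h(x,\cdot)$ is supported by the cell containing $x$, has integral one and is bounded by $C/h$. Moreover $|\Pi_hb-b|\le Ch^s$ on $A$. Set $\psi_{h,x}=K_h(x,\cdot)-1/|A|$ and
$$\widehat h(x)=\arg\min_{h\in\mathbb H,\ h\ge w/2}\Big\{h^{2s}+\frac{V(\psi_{h,x})}n\Big\},$$
taking the largest minimizer. The final estimator $\widetilde b(x)$ is $(\Pi_{\widehat h(x)}\widehat b_m)(x)$, truncated to $[-n,n]$.

### 3.2. Risk in expectation and in probability

Infima below are over all estimators $b^*$ based on the $n$ paths, which may depend on $(s,L,\rho)$.

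**Theorem 1.** *For all $n\ge n_0$ and $\rho\in[1/2,1)$,*
$$c\Big[\Big(\frac{1-\rho}n\Big)^{\alpha}+\frac{\log n}n\Big]\le\inf_{b^*}\sup_{b\in\mathcal H}\mathbb E_b\big[\|b^*-b^\circ\|^2\,\big|\,E\big]\le C\Big[\Big(\frac{1-\rho}n\Big)^{\alpha}+\frac{\log n}n\Big].$$
*The upper bound is achieved by $\widetilde b$.*

**Theorem 2.** *Let $r_n=((1-\rho)/n)^\alpha+1/n$. Then*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\rho\in[1/2,1)}\ \sup_{b\in\mathcal H}\mathbb P_b\big(\|\widetilde b-b^\circ\|^2>Kr_n\,\big|\,E\big)=0.$$
*Conversely, for all $n\ge n_0$ and $\rho\in[1/2,1)$,*
$$\inf_{b^*}\sup_{b\in\mathcal H}\mathbb P_b\big(\|b^*-b^\circ\|^2\ge c\,r_n\,\big|\,E\big)\ge c.$$

Thus the function $b^\circ$ is estimable at rate $\sqrt n$ in probability, uniformly over $\mathcal H$, if and only if $1-\rho=O(n^{-1/(2s)})$. No choice of $\rho$ gives a quadratic risk of order $1/n$.

The upper bounds are obtained as follows. We cut $A$ into cells whose length is comparable to the width of the cloud of paths. Lemma 2 bounds $V$ by the resistance of the chain formed by these cells, with conductances proportional to occupation times. Lemma 3 controls the small values of these occupation times.

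## 4. Limit law when $\rho$ tends to one

Fix $b\in\mathcal H$ and let $\rho=\rho_n\to1$. Let $d\zeta_t=b(\zeta_t)dt+dW_0(t)$, $\zeta_0=0$, and $E_\infty=\{A\subset\zeta([0,1])\}$. Denoting by $\mathsf L_t^x$ the local time of $\zeta$, set
$$v_t=\int_0^t\exp\Big(2\int_u^tb'(\zeta_r)dr\Big)du,\qquad f(x)=\int_0^1v_t\,d_t\mathsf L_t^x.$$
On $E_\infty$, the function $f$ is almost surely bounded away from zero on $A$ (see Section 6.6). With $W$ a Brownian motion on $A$ independent of $W_0$, define
$$\mathbb G(x)=\int_{a_0}^x\frac{dW(y)}{\sqrt{f(y)}},\qquad V_\infty(\psi)=\int_A\frac{\Psi^2}f.$$
Given $W_0$, the variable $\langle\psi,\mathbb G\rangle$ has law $\mathcal N(0,V_\infty(\psi))$.

**Theorem 3.** *In the following convergences in distribution, the left-hand sides are conditioned on $E$ and the limits on $E_\infty$.*

1. *For every $\psi\in\mathbb L^2_\circ$, $\sqrt n\,\langle\psi,\widehat b_m-b\rangle\Rightarrow\langle\psi,\mathbb G\rangle$.*
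2. *Assume $1-\rho_n=o(n^{-1/(2s)})$, and choose $h=h_n\in\mathbb H$ such that $(1-\rho_n)/h\to0$ and $nh^{2s}\to0$. Then*
$$\sqrt n\,(\Pi_h\widehat b_m-b^\circ)\Rightarrow\mathbb G^\circ\quad\text{in }\mathbb L^2(A).$$

Let $C_b^1$ be the space of bounded functions on $\mathbb R$ with a bounded continuous derivative.

**Proposition 2.** *Let $g\in C^1_b$ and $\iota(g)=\int_{\mathbb R}g'^2f$. Under $\mathbb P_b$,*
$$\log\frac{d\mathbb P_{b+g/\sqrt n}}{d\mathbb P_b}\Rightarrow\sqrt{\iota(g)}\,N-\frac12\iota(g),$$
*where $N$ is standard Gaussian and independent of $W_0$.*

Since $\langle\psi,g\rangle=-\int_A\Psi g'$, we have $V_\infty(\psi)=\sup_g\langle\psi,g\rangle^2/\iota(g)$ on $E_\infty$. The variance in Theorem 3 is thus the information bound of the limiting mixed normal experiment.

## 5. Concluding remarks

In model (1), common noise helps in estimating the shape of the drift as it does in regression, until $1-\rho$ is of order $n^{-1/(2s)}$, up to logarithms. Beyond this point the rate no longer changes, however close $\rho$ is to one.

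The results assume continuous observation and a Lipschitz drift. The estimator $\widehat b_m$ does not use $s$, but the final smoothing step does. Adaptation, rougher drifts and discrete observations are not treated here. The multidimensional case should be different, since the chain of cells is then replaced by a thin neighbourhood of a Brownian trace.

## 6. Proofs

### 6.1. The cloud of paths

Let $W_i^*=\sup_{t\le1}|W_i(t)|$. Gronwall's lemma gives
$$\sup_t|X_i(t)-X_k(t)|\le\delta e^L(W_i^*+W_k^*).\tag{3}$$
Set $\xi_t=\mathbb E[X_1(t)|W_0]$, $\mu_t=\mathbb E[b(X_1(t))|W_0]$ and $Z_i=(X_i-\xi)/\delta$. Both $\xi$ and $\mu$ are adapted to the filtration $(\mathcal F_t)$ of $W_0$, and $d\xi_t=\mu_tdt+\sqrt\rho\,dW_0(t)$. Given $W_0$, the $Z_i$ are i.i.d., centered, and solve
$$dZ_i=\beta(t,Z_i)dt+dW_i,\qquad\beta(t,z)=\big(b(\xi_t+\delta z)-\mu_t\big)/\delta.$$
By (3), $\sup_t|Z_i(t)|\le e^L(W_i^*+2)$. Hence $|\beta(t,0)|\le C$. As $\beta(t,\cdot)$ is $L$-Lipschitz, (A2) shows that the conditional density $q_t$ of $Z_i(t)$ satisfies
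$$c\,t^{-1/2}e^{-Cz^2/t}\le q_t(z)\le C\,t^{-1/2}e^{-cz^2/t}.\tag{4}$$

Let $\pi_j(t)=\mathbb P(X_1(t)\in B_j|W_0)$. Define $\Omega_n^0\in\mathcal G$ as the event
$$|N_j^0(t)/\nu-\pi_j(t)|\le n^{-1/20}\big(\pi_j(t)+n^{-7/10}\big)\quad\text{for all }j\text{ and all }t\in[1/n,1].$$
Let $\Omega_n$ be the subset of $\Omega_n^0$ on which the same bounds hold for $N_j(t)/n$, and $\sup_t|\bar X_t-\xi_t|\le\delta n^{-1/4}$. The definition of $p_j$ implies, for $t\ge1/n$:
$$\text{on }\Omega_n^0,\qquad \pi_j\ge2n^{-7/10}\Rightarrow p_j>0,\qquad p_j>0\Rightarrow p_j=(1+O(n^{-1/20}))\,\pi_j;\tag{5}$$
$$\text{on }\Omega_n,\qquad p_j>0\Rightarrow N_j=(1+O(n^{-1/20}))\,np_j.\tag{6}$$
In particular, $\chi\equiv1$ on $\Omega_n$.

**Lemma 1.** $\mathbb P(\Omega_n^c)\le n^{-4}$.

*Proof.* We work conditionally on $W_0$. Call $Z_i$ regular if $\sup|Z_i|\le n$ and $|Z_i(t)-Z_i(t')|\le n^{-2}$ whenever $|t-t'|\le n^{-5}$. By the bounds on $Z_i$ and $\beta$ and the Brownian maximal inequality, this fails with probability at most $Ce^{-cn}$.

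Consider the grid times $t'\in n^{-5}\mathbb Z\cap[0,1]$ and the grid intervals $I$ with endpoints in $n^{-2}\mathbb Z\cap[-2n,2n]$. Let $\pi$ be the probability of $\{Z_i(t')\in I\}$. By Bernstein's inequality, the frequency of this event in either group of paths is within $\frac14n^{-1/20}(\pi+n^{-7/10})$ of $\pi$, except with probability $2e^{-cn^{1/10}}$. The $Z_i(t')$ are centered and uniformly sub-Gaussian, so $|n^{-1}\sum_iZ_i(t')|\le n^{-1/4}/2$, except with probability $2e^{-c\sqrt n}$. There are polynomially many conditions. With probability at least $1-n^{-4}$, they all hold and all paths are regular. The bound on $\bar X-\xi$ follows.

Now let $t\ge1/n$, let $t'\ge1/n$ be a grid time within $n^{-5}$ of $t$, and let $I\subset[-n,n]$ be any interval. There are grid intervals $I^-\subset I^+$, the first possibly empty, with $|I^+\setminus I^-|\le Cn^{-2}$ and such that, for regular paths,
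$$Z_i(t')\in I^-\ \Rightarrow\ Z_i(t)\in I\ \Rightarrow\ Z_i(t')\in I^+.$$
By (4), the probabilities of the three events differ by at most $Cn^{-3/2}=o(n^{-3/4})$. Take $I=[-n,n]\cap(B_j-\xi_t)/\delta$. Since $\nu/n=o(n^{-1/20})$, the required bounds on $N_j^0/\nu$ and $N_j/n$ follow. □

### 6.2. Proof of Proposition 1

Let $u\in S_m$ satisfy $Q(u,\cdot)=\langle\psi,\cdot\rangle$ on $S_m$. Then $Q(u)=V(\psi)$ and $\langle\psi,\widehat b_m\rangle=\Gamma(u)$.

For deterministic $g$, write $\Gamma(g)=\sum_{i>\nu}\int\omega_i\,dX_i$. We have $\sum_i\omega_i=\delta^{-2}\chi\sum_jp_j(g_j-[g])=0$. Hence both $W_0$ and the level of $b$ cancel:
$$\Gamma(g)=\sum_{i>\nu}\int_0^1\omega_i\,b^\circ(X_i)\,dt+M(g),\qquad M(g)=\delta\sum_{i>\nu}\int_0^1\omega_i\,dW_i.$$
By linearity this extends to $g=u$. Given $\mathcal G$, the $W_i$, $i>\nu$, are still independent Brownian motions. Thus $M=M(u)$ is conditionally the terminal value of a continuous martingale, with bracket
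$$\langle M\rangle=\frac1{\delta^2}\int_0^1\sum_j\frac{\chi_t\,p_j^2}{N_j}(u_j-[u]_t)^2dt\le\frac2n\|u\|_n^2\le\frac2nV(\psi).\tag{7}$$
On $\Omega_n$, the drift term differs from $\langle u,b_m\rangle_n$ by at most
$$\frac{Lw}{\delta^2}\int_0^1\sum_jp_j|u_j-[u]_t|\,dt\le\frac{Lw}\delta\|u\|_n.$$
Moreover $J(b_m)\le L^2|A|$, so $n^{-2}|J(u,b_m)|\le Cn^{-1}V(\psi)^{1/2}$. As $\langle\psi,b_m\rangle=Q(u,b_m)$, we obtain
$$|\langle\psi,\widehat b_m-b_m\rangle-M|\le Cn^{-3/5}V(\psi)^{1/2}\quad\text{on }\Omega_n.\tag{8}$$
The result follows from (7), (8) and Lemma 1. □

### 6.3. Proof of the upper bounds in Theorems 1 and 2

We rely on two lemmas. The first is a pathwise inequality.

**Lemma 2.** *Assume that $\Omega_n^0$ holds. Let $\sigma\in[n^{-1/4},1]$, and let $y$ be a continuous path with $|y_t-\xi_t|\le\delta\sqrt\sigma$ on $[\sigma,1]$. Let $\eta$ be the largest element of $\mathbb H$ not exceeding $\min(\delta\sqrt\sigma,|A|/2)$. Set $x_k=a_0+k\eta$, $I_k=[x_{k-1},x_k)$ for $1\le k\le|A|/\eta$, and*
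$$\lambda_k=n^{-2}+\frac1\eta\int_\sigma^1\mathbf 1_{I_k}(y_t)\,dt.$$
*Then, for all $\psi\in\mathbb L^2_\circ$,*
$$V(\psi)\le C\sigma^{-3/2}\sum_k\frac1{\lambda_k}\Big(\eta\,\Psi(x_k)^2+\eta^2\int_{I_k}\psi^2\Big).$$

For the second lemma, let $A'=[a_0+\delta n^{-1/4},a_1-\delta n^{-1/4}]$ and $E'=\{A'\subset\xi([0,1])\}$. Then $E'\in\mathcal F_1$ and $E\cap\Omega_n\subset E'$. Let $\sigma$ be the first time that $\xi$ hits an endpoint of $A'$. As these endpoints are bounded away from $0$, (A1) gives
$$\mathbb P(\sigma\le t)\le Ce^{-c/t},\qquad 0<t\le1.\tag{9}$$
On $E'$, let $\ell$ be the occupation density of $\xi$ over $[\sigma,1]$. Let $d(x)$ be the distance from $x$ to the endpoints of $A'$.

**Lemma 3.** *(i) For $x$ interior to $A'$ and $\kappa>0$, $\mathbb E[e^{-\kappa\ell(x)}\mathbf 1_{E'}|\mathcal F_\sigma]\le(1+c\kappa\,d(x))^{-1}$.*

*(ii) $\mathbb P(E',\ \min_{A'}\ell\le\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $n$, $\rho$ and $b\in\mathcal H$.*

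Since $\widehat h(x)$ is $\mathcal G$-measurable and $w^2\le1/n$, Proposition 1 yields
$$\mathbb E\big[(\widetilde b(x)-b^\circ(x))^2\mathbf 1_{\Omega_n}\big|\mathcal G\big]\le C\min_{h\in\mathbb H,\ h\ge w/2}\Big\{h^{2s}+\frac{V(\psi_{h,x})}n\Big\}+\frac Cn.\tag{10}$$
We work on the event $E'\cap\Omega_n^0\cap\{\sigma\ge n^{-1/4}\}\in\mathcal G$ and apply Lemma 2 with $y=\xi$. Note that $\eta\ge c\delta n^{-1/8}\ge w$.

Let $x\in I_k$ and $h\le\eta$. The primitive of $\psi_{h,x}$ at $x_j$ is $F_j(x)=\mathbf 1_{\{x<x_j\}}-(x_j-a_0)/|A|$. Therefore
$$V(\psi_{h,x})\le C\sigma^{-3/2}\Big[\frac{\eta^2}{h\lambda_k}+\sum_j\frac{\eta\,(F_j(x)^2+\eta^2)}{\lambda_j}\Big].$$
Let $d_j\ge\eta$ be the supremum over $I_j$ of the distance to $\{a_0,a_1\}$. Then
$$\int_AF_j^2=(x_j-a_0)(a_1-x_j)/|A|\le d_j.$$
In (10), choose $h\in\mathbb H\cap(h_k/2,h_k]$, where $h_k=\eta\wedge\big(w\vee(\delta^2/(n\lambda_k))^{1/(2s+1)}\big)$. As $\eta\le\delta$,
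$$h^{2s}+\frac{\eta^2}{nh\lambda_k}\le C\Big[\Big(\frac{\delta^2}{n\lambda_k}\Big)^\alpha+\frac\eta{n\lambda_k}+\frac1n\Big].$$
Integrating in $x$ gives
$$\mathbb E\big[\|\widetilde b-b^\circ\|^2\mathbf 1_{\Omega_n}\big|\mathcal G\big]\le C\sigma^{-3/2}\Big[\Big(\frac{\delta^2}n\Big)^\alpha\sum_k\frac\eta{\lambda_k^\alpha}+\frac1n\sum_k\frac{\eta\,d_k}{\lambda_k}+\frac1n\Big].$$
Let $I_k'$ be the middle half of $I_k$. Since $\delta n^{-1/4}\le\eta/8$, we have $I_k'\subset A'$ and $d\ge d_k/8$ on $I_k'$. By Jensen's inequality, $\eta\lambda_k^{-\gamma}\le4\int_{I_k'}(\ell+n^{-2})^{-\gamma}$ for $0<\gamma\le1$. Hence
$$\mathbb E\big[\|\widetilde b-b^\circ\|^2\mathbf 1_{\Omega_n}\big|\mathcal G\big]\le C\sigma^{-3/2}\Big[\Big(\frac{\delta^2}n\Big)^\alpha\int_{A'}\frac{dx}{\ell(x)^\alpha}+\frac1n\int_{A'}\frac{d(x)\,dx}{\ell(x)+n^{-2}}+\frac1n\Big].\tag{11}$$

By Lemma 3(i),
$$\mathbb E\big[\ell(x)^{-\alpha}\mathbf 1_{E'}\big|\mathcal F_\sigma\big]\le C\int_0^\infty\frac{\kappa^{\alpha-1}d\kappa}{1+c\kappa\,d(x)}\le C\,d(x)^{-\alpha},$$
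$$\mathbb E\Big[\frac{d(x)\mathbf 1_{E'}}{\ell(x)+n^{-2}}\Big|\mathcal F_\sigma\Big]\le\int_0^\infty\frac{d(x)\,e^{-\kappa/n^2}}{1+c\kappa\,d(x)}\,d\kappa\le C\log n.$$
The function $d^{-\alpha}$ is integrable, and $\mathbb E[\sigma^{-3/2}\mathbf 1_{\{\sigma\le1\}}]\le C$ by (9). On $\Omega_n^c\cup\{\sigma<n^{-1/4}\}$, which has probability at most $2n^{-4}$, the loss is at most $Cn^2$. Since $\mathbb P_b(E)\ge c_E$, the upper bound of Theorem 1 follows.

On $\{\sigma\ge\varepsilon,\ \min_{A'}\ell\ge\varepsilon\}$, the right-hand side of (11) is at most $C_\varepsilon r_n$. Markov's inequality, (9) and Lemma 3(ii) give the upper bound of Theorem 2. □

### 6.4. Proof of Lemmas 2 and 3

**Proof of Lemma 2.** We have $c\delta\sqrt\sigma\le\eta\le\delta\sqrt\sigma$ and $w\le\eta$. For $g\in S_m$, set
$$\Delta_k=\min_{z\in\mathbb R}\int_{I_k\cup I_{k+1}}(g-z)^2,$$
where $I_{k+1}$ is empty for the last cell.

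If $t\ge\sigma$ and $y_t\in I_k$, every bin meeting $I_k\cup I_{k+1}$ lies within $4\delta\sqrt t$ of $\xi_t$. By (4), such a bin has $\pi_j(t)\ge cw/\delta\ge2n^{-7/10}$. By (5), it has $p_j(t)\ge cw/\delta$. Therefore
$$\|g\|_n^2\ge\frac c{\delta^3}\sum_k\eta(\lambda_k-n^{-2})\Delta_k\ge\frac{c\sigma^{3/2}}{\eta^2}\sum_k(\lambda_k-n^{-2})\Delta_k.$$
The function $g$ has at most $3\eta/w$ jumps inside $I_k\cup I_{k+1}$, and each jump is interior to at most two such sets. The Cauchy–Schwarz inequality gives $\sum_k\Delta_k\le12\eta^2J(g)$. Thus
$$Q(g)\ge c\,\sigma^{3/2}\eta^{-2}\sum_k\lambda_k\Delta_k.\tag{12}$$
Let $g^{(k)}$ be the mean of $g$ on $I_k$. Summation by parts gives
$$\langle\psi,g\rangle=\sum_k\int_{I_k}\psi\,(g-g^{(k)})-\sum_{k<|A|/\eta}\Psi(x_k)\,(g^{(k+1)}-g^{(k)}).$$
Here $\int_{I_k}(g-g^{(k)})^2\le\Delta_k$ and $(g^{(k+1)}-g^{(k)})^2\le2\Delta_k/\eta$. The Cauchy–Schwarz inequality with weights $\lambda_k$ and (12) conclude the proof. □

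**Proof of Lemma 3.** (i) Let $\tau$ be the first visit of $\xi$ to $x$ after $\sigma$, and $\tau'$ the first later time at which $|\xi-x|=d(x)$. On $E'$, the path crosses $A'$ during $[\sigma,1]$, so $\tau'\le1$. Set
$$\phi(z)=1+\kappa\,\frac{1-e^{-4L|z|}}{4L}.$$
As $\rho\ge1/2$, we have $\frac\rho2\phi''+L|\phi'|\le0$ away from $0$, while $\phi'$ jumps by $2\kappa$ at $0$. Let $\ell_t$ be the occupation density over $[\sigma,t]$. In the Itô–Tanaka formula for $\phi(\xi_t-x)$, the local time term is $\kappa\rho\,d\ell_t(x)$. Since $\phi(0)=1$ and $\rho\le1$, the bounded process $\phi(\xi_t-x)e^{-\kappa\ell_t(x)}$ is a supermartingale after $\tau$. Its value at $\tau$ is at most one. Optional stopping gives
$$\phi(d(x))\,\mathbb E\big[e^{-\kappa\ell(x)}\mathbf 1_{E'}\big|\mathcal F_\sigma\big]\le1,$$
and $\phi(d(x))\ge1+c\kappa\,d(x)$.

(ii) By (A1), we may assume $\xi=\sqrt\rho\,W_0$ on $\mathbb R_+$. Let $\sigma'$ be the hitting time of the second endpoint of $A'$, so that $E'=\{\sigma'\le1\}$. The variable $\sigma'-\sigma$ is independent of $\sigma$ and has a uniformly bounded density. Hence $\mathbb P(1-\theta<\sigma'\le1)\le C\theta$.

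Let $T$ be the hitting time of $1$ by a standard Brownian motion, and let $Y_\theta$ be the minimum over $[0,1]$ of its local time at time $T+c\theta$. By (A3), $Y_\theta>0$ almost surely. The strong Markov property at $\sigma$ and Brownian scaling give
$$\mathbb P\big(E',\ \min_{A'}\ell\le\varepsilon\big)\le C\theta+\mathbb P(Y_\theta\le C\varepsilon).$$
Let $\varepsilon\to0$, then $\theta\to0$. □

### 6.5. Proof of the lower bounds in Theorems 1 and 2

It suffices to bound from below probabilities and expectations restricted to $E$. Steps 1 and 2 give the bound of Theorem 2. Steps 1 and 3 give that of Theorem 1.

**Step 1: the term $(\delta^2/n)^\alpha$.** Let $h=(\delta^2/n)^{1/(2s+1)}$ and $D=\lfloor|A|/h\rfloor$. Let $\varphi\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. For small $\kappa$, the functions
$$b_\theta(x)=\kappa h^s\sum_{k=1}^D\theta_k\,\varphi\Big(\frac{x-a_0}h-k+1\Big),\qquad\theta\in\{0,1\}^D,$$
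belong to $\mathcal H$. By the Varshamov–Gilbert bound, at least $2^{D/8}$ of them are at mutual squared distances at least $c\kappa^2h^{2s}$. Since $\mathcal I(g)\le n\|g\|_\infty^2/\delta^2$, their mutual Kullback divergences are at most $C\kappa^2D$.

Take $\kappa$ small and $n_0$ large. By Fano's lemma (see Tsybakov (2009), Chapter 2), every estimator has squared error at least $c\kappa^2h^{2s}/4$ with probability at least $1-c_E/2$ under one of these drifts. The intersection of this event with $E$ has probability at least $c_E/2$.

**Step 2: the term $1/n$.** Let $g(x)=\kappa n^{-1/2}\sin x$. Under $\mathbb P_0$, we have $\mathbb E_0\sum_i(X_i(t)-\bar X_t)^2\le n\delta^2$, so (2) gives $\mathbb E_0\mathcal I(g)\le3\kappa^2$. For small $\kappa$, the total variation distance between $\mathbb P_0$ and $\mathbb P_g$ is at most $c_E/2$. With $H=\{\|b^*\|\ge\|g^\circ\|/2\}$, we get
$$\mathbb P_0(H\cap E)+\mathbb P_g(H^c\cap E)\ge c_E/2.$$
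In both cases the squared error is at least $\|g^\circ\|^2/4\ge c/n$.

**Step 3: the term $(\log n)/n$.** Let $\eta=n^{-1/(16s)}$. If $\delta>\eta^2$, then $(\delta^2/n)^\alpha\ge n^{-(2s+1/2)/(2s+1)}\ge(\log n)/n$ and Step 1 suffices. Assume $\delta\le\eta^2$.

*The prior.* By symmetry we may assume $a_1>0$. Fix $\max(a_0,0)<a_2<a_3<a_1$, and take $D\asymp1/\eta$ disjoint intervals $I_k=[x_k,x_k+\eta)\subset[a_2,a_3]$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Set
$$\varphi_k(x)=\varphi\Big(\frac{x-x_k}\eta\Big),\qquad b_\theta=\sum_{k=1}^D\theta_k\varphi_k,\qquad\theta\sim\mathcal N(0,n^{-1}\mathrm{Id}_D).$$
On $\Theta=\{\max_k|\theta_k|\le n^{-1/4}\}$, we have $\|b_\theta\|_\infty\le C\eta^3$, and the Lipschitz and Hölder constants of $b_\theta$ are at most $Cn^{-1/4}\eta^{-s}=o(1)$. Thus $b_\theta\in\mathcal H$.

Projecting $b^*$ on a fixed ball of $\mathbb L^2(A)$ containing all $b^\circ$, $b\in\mathcal H$, does not increase its risk on $\mathcal H$. After this projection, $\Theta^c$ contributes at most $Ce^{-c\sqrt n}$ to the Bayes risk. It is therefore enough to bound from below the Bayes risk for the loss $\|b^*-b_\theta^\circ\|^2\mathbf 1_E$.

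*The posterior.* Define the observable matrix $\mathbf I$ by $\theta^\top\mathbf I\theta=\mathcal I(b_\theta)$. The log-likelihood is quadratic in $\theta$, so the posterior is Gaussian with covariance $(\mathbf I+n\mathrm{Id}_D)^{-1}$. The posterior mean of the loss is at least
$$\mathbf 1_E\,\mathrm{Tr}\big[\Sigma(\mathbf I+n\mathrm{Id}_D)^{-1}\big],\qquad\Sigma=(\langle\varphi_j^\circ,\varphi_k^\circ\rangle)_{j,k}.$$
The matrix $\Sigma$ is nonnegative. Moreover $\Sigma_{kk}\ge c$, since $\varphi_k=0$ on $[a_0,a_2]$ and $\varphi_k=1$ on $[a_3,a_1]$.

Let $H$ be the event on which, for all $t$, $\max_i|X_i-\bar X|\le\eta/3$ and $\sum_i(X_i-\bar X)^2\le Cn\delta^2$. By (3), for $\theta\in\Theta$ it holds as soon as $\max_{i\ge1}W_i^*\le\log n$ and $\sum_{i\ge1}(W_i^*)^2\le5n$. Hence $\mathbb P_{b_\theta}(H^c)\le C/n$.

On $H$, we have $\varphi_k(X_i(t))=\varphi_k(\bar X_t)$ unless $\bar X_t\in I_k$. In (2), the sum of squares can only increase if $\bar g_t$ is replaced by $g(\bar X_t)$. With $\tau_k=\int_0^1\mathbf 1_{I_k}(\bar X_t)dt$, this gives
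$$\mathcal I(b_\theta)\le Cn\eta^{-2}\sum_k\tau_k\theta_k^2+2D\sum_k\theta_k^2.$$
So $\mathbf I+n\mathrm{Id}_D\preceq Cn\,\mathrm{diag}(1+\tau_k/\eta^2)$ on $H$, and the Bayes risk is at least
$$\frac cn\sum_{k=1}^D\ \inf_{\theta\in\Theta}\mathbb E_{b_\theta}\Big[\frac{\mathbf 1_{E\cap H}}{1+\tau_k/\eta^2}\Big].\tag{13}$$
By (A1), dropping $H$ and replacing $\bar X$ by $\varsigma W$, with $W$ a Brownian motion, changes each expectation by $O(1/n+\eta^3)=o(\eta)$.

*A Brownian estimate.* For the path $\varsigma W$, we claim that
$$\mathbb P(E,\ \tau_k\le16\eta r)\ge cr\qquad\text{for }2\eta\le r\le1/8.\tag{14}$$
Indeed, consider the following successive stages.

- With probability at least $c$, the path visits $a_0$ and then reaches $x_k$ for the first time, before time $1/4$.
- It then leaves $(x_k-r,x_k+r)$ through the top with probability $1/2$. The mean duration of this stage is at most $2r^2$, and the mean time spent in $I_k$ is at most $2\eta r$. By Markov's inequality, with probability at least $1/4$ it exits through the top within time $16r^2\le1/4$, having spent at most $16\eta r$ in $I_k$.
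- By the reflection principle, with probability at least $c(r-\eta)\ge cr/2$, it then stays above $x_k+\eta$ for a time $1/2$ and ends in $[a_1,a_1+1]$.
- With probability at least $c$, it then stays above $a_3$ for a further time $1/2$.

The strong Markov property gives (14). Consequently,
$$\mathbb E\Big[\frac{\mathbf 1_E}{1+\tau_k/\eta^2}\Big]=\int_0^\infty\frac{\mathbb P(E,\ \tau_k\le\eta^2y)}{(1+y)^2}\,dy\ge c\eta\int_{32}^{2/\eta}\frac{y\,dy}{(1+y)^2}\ge c\eta\log n.$$
As $D\asymp1/\eta$, (13) is at least $c(\log n)/n$. □

### 6.6. Proof of Theorem 3

All the systems are built on the same sequence $(W_i)_{i\ge0}$. By Lemma 1 and the Borel–Cantelli lemma, almost surely $\Omega_n$ holds for all large $n$.

**Step 1: linearization.** Almost surely, $b$ is differentiable at $\zeta_t$ for almost every $t$. Fix such a path of $W_0$. Let $dZ_i^*=b'(\zeta_t)Z_i^*dt+dW_i$, $Z_i^*(0)=0$. The conditional density $q_t^*$ of $Z_i^*(t)$ is that of $\mathcal N(0,v_t)$.

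The process $\widetilde Z_i=(X_i-\zeta)/\delta$ solves
$$d\widetilde Z_i=\widetilde\beta(t,\widetilde Z_i)dt+dW_i+\frac{\sqrt\rho-1}\delta dW_0,\qquad\widetilde\beta(t,z)=\frac{b(\zeta_t+\delta z)-b(\zeta_t)}\delta.$$
By Gronwall's lemma and dominated convergence,
$$\sup_t|\widetilde Z_1-Z_1^*|\le e^L\Big(\delta W_0^*+\int_0^1|\widetilde\beta(t,Z_1^*)-b'(\zeta_t)Z_1^*|\,dt\Big)\to0\quad\text{in }\mathbb L^2(\mathbb P(\cdot|W_0)).\tag{15}$$
Taking conditional means gives $\sup_t|\xi_t-\zeta_t|=o(\delta)$. It follows that, for almost every $t$ and all $z$,
$$\beta(t,z)=\widetilde\beta\big(t,z+(\xi_t-\zeta_t)/\delta\big)-\mathbb E[\widetilde\beta(t,\widetilde Z_1(t))|W_0]\to b'(\zeta_t)z.$$
Since $|\beta(t,z)|\le C(1+|z|)$, Girsanov's theorem and Pinsker's inequality yield
$$\sup_{0<t\le1}\|q_t-q_t^*\|_{\mathbb L^1}^2\le\mathbb E\Big[\int_0^1\big(\beta(t,Z_1^*)-b'(\zeta_t)Z_1^*\big)^2dt\,\Big|\,W_0\Big]\to0.\tag{16}$$

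Almost surely, $\bar X\to\zeta$ uniformly. The extrema of $\zeta$ have no atoms, so $\mathbf 1_E\to\mathbf 1_{E_\infty}$. On $E_\infty$, the set $A$ is almost surely interior to $\zeta([\sigma,1])$ for some rational $\sigma>0$. By (A1) and (A3), the occupation density of $\zeta$ over $[\sigma,1]$ is bounded below on $A$. So is $f$, because $v_t\ge e^{-2L}t$.

Apply Lemma 2 with $y=\zeta$, and use $\eta\Psi(x_k)^2\le2\int_{I_k}\Psi^2+2\eta^2\int_{I_k}\psi^2$. Almost surely on $E_\infty$, there is a finite $K$ such that, for all large $n$,
$$V(\psi)\le K\big(\|\Psi\|^2+\delta^2\|\psi\|^2\big)\quad\text{for all }\psi\in\mathbb L^2_\circ.\tag{17}$$
Taking $\psi=g$ shows that $\|g\|^2\le CK\,Q(g)$ on $S_m$.

**Step 2: convergence of the variance.** Let $\psi\ne0$ and let $u$ be as in Section 6.2. We prove that, almost surely on $E_\infty$,
$$V(\psi)\to V_\infty(\psi)\qquad\text{and}\qquad\|u\|_n^2\to V_\infty(\psi).\tag{18}$$
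The argument is pathwise. Set $P_n(t,z)=\delta p_j(t)/w$ if $\zeta_t+\delta z\in B_j$, and $P_n(t,z)=0$ if $\zeta_t+\delta z\notin A$. Then
$$\|g\|_n^2=\int_0^1\!\!\int\Big(\frac{g(\zeta_t+\delta z)-[g]_t}\delta\Big)^2P_n(t,z)\,dz\,dt,\tag{19}$$
and $[g]_t$ is the constant which minimizes the inner integral. Let
$$A_\varepsilon=[a_0+\varepsilon,a_1-\varepsilon],\qquad T_\varepsilon=\{t\in[\varepsilon,1]:\zeta_t\in A_\varepsilon\},\qquad O_\varepsilon=T_\varepsilon\times[-1/\varepsilon,1/\varepsilon].$$
By (4) and (5), for large $n$, $P_n(t,z)\le Ct^{-1/2}e^{-cz^2}$ everywhere, and $P_n$ is bounded below on $O_\varepsilon$ by a positive constant independent of $n$. On $O_\varepsilon$, up to a factor $1+o(1)$, $P_n$ is obtained from $q_t$ by a vanishing translation and by averaging over intervals of vanishing length. By (16), $P_n\to q^*$ in $\mathbb L^1(O_\varepsilon)$. If $\zeta_t\notin A$, then $P_n(t,z)=0$ for large $n$.

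*Lower limit.* Let $g\in C_b^1$, with projection $g_m$ on $S_m$. Replace $[g_m]_t$ by $g^\circ(\zeta_t)$ in (19). The quotient is then bounded by a multiple of $1+|z|$ and tends to $g'(\zeta_t)z$. As $J(g_m)$ is bounded,
$$\limsup Q(g_m)\le\int_0^1\mathbf 1_A(\zeta_t)\,g'(\zeta_t)^2v_t\,dt=\int_Ag'^2f.$$
Optimizing over $g$ gives $\liminf V(\psi)\ge V_\infty(\psi)>0$.

*Upper limit.* Let $g_n=u/V(\psi)^{1/2}$, so that $Q(g_n)=1$ and $\langle\psi,g_n\rangle^2=V(\psi)$. Set $U_n(t,z)=(g_n(\zeta_t+\delta z)-[g_n]_t)/\delta$. By (17) and (19), $g_n$ is bounded in $\mathbb L^2(A)$ and $U_n$ is bounded in each $\mathbb L^2(O_\varepsilon)$. From any subsequence, extract a further one along which $\|g_n\|_n^2\to\gamma\le1$, $g_n\to g$ weakly, and $U_n\to U$ weakly in each $\mathbb L^2(O_\varepsilon)$.

On $O_\varepsilon$, the functions $P_n\wedge q^*$ are uniformly bounded and converge in measure to $q^*$. So $U_n(P_n\wedge q^*)^{1/2}\to U(q^*)^{1/2}$ weakly. Lower semicontinuity of the norm, followed by $\varepsilon\to0$, gives
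$$\int_0^1\mathbf 1_A(\zeta_t)\int U(t,z)^2q_t^*(z)\,dz\,dt\le\gamma.\tag{20}$$

To identify $U$, let $k\in C_c^\infty(\mathbb R)$ have integral zero, and set $G_n(x)=\delta^{-1}\int g_n(x+\delta z)k(z)dz$ on $A_\varepsilon$. Then $G_n(\zeta_t)=\int U_n(t,z)k(z)dz$. For small $\varepsilon$, the occupation density of $\zeta$ over $[\varepsilon,1]$ is bounded above and below on $A$. Hence the norm of any $G$ in $\mathbb L^2(A_\varepsilon)$ is equivalent to that of $G\circ\zeta$ in $\mathbb L^2(T_\varepsilon)$, and $G_n$ is bounded in $\mathbb L^2(A_\varepsilon)$.

Moreover, $G_n\to g'\int zk(z)dz$ in the sense of distributions. Therefore $g'$ is locally square integrable, the convergence holds weakly in $\mathbb L^2(A_\varepsilon)$, and
$$\int U(t,z)k(z)\,dz=g'(\zeta_t)\int zk(z)\,dz$$
for almost every $t$ with $\zeta_t\in A$. Letting $k$ range over a countable dense family shows that $U(t,z)-g'(\zeta_t)z$ does not depend on $z$. Then (20) gives $\int_Ag'^2f\le\gamma$, and
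$$\lim V(\psi)=\langle\psi,g\rangle^2=\Big(\int_A\Psi g'\Big)^2\le\gamma\,V_\infty(\psi).$$
With the lower limit, this forces $\gamma=1$ and proves (18).

**Step 3: convergence in distribution.** By (6), (7) and (18), $n\langle M\rangle\to V_\infty(\psi)$ almost surely on $E_\infty$. By (7),
$$\mathbb E\big[\exp\big(\mathrm i\sqrt nM+n\langle M\rangle/2\big)\,\big|\,\mathcal G\big]=1.$$
Multiply by $e^{-V_\infty(\psi)/2}$ and by the indicator of $E_\infty\cap\{V_\infty(\psi)<\kappa,\ V(\psi)<\kappa\}\in\mathcal G$, and take expectations. Dominated convergence, followed by $\kappa\to\infty$, gives
$$\mathbb E\big[\mathbf 1_{E_\infty}e^{\mathrm i\sqrt nM}\big]\to\mathbb E\big[\mathbf 1_{E_\infty}e^{-V_\infty(\psi)/2}\big].$$
We have $\mathbf 1_E\to\mathbf 1_{E_\infty}$ and $\sqrt n\,w\to0$, so (8) yields the first assertion. By linearity, it holds jointly for finitely many $\psi$.

For the second assertion, $\Pi_h\widehat b_m-b^\circ=\Pi_h(\widehat b_m-b_m)+o(n^{-1/2})$. For fixed $h_0\in\mathbb H$, the first assertion gives $\sqrt n\,\Pi_{h_0}(\widehat b_m-b_m)\Rightarrow\Pi_{h_0}\mathbb G^\circ$. For $h'\in\mathbb H$, the range of $\Pi_{h'/2}-\Pi_{h'}$ has an orthonormal basis of at most $C/h'$ functions of integral zero, each supported by an interval of length $h'$. They satisfy $\|\Psi\|\le h'$. By Proposition 1 and (17), almost surely on $E_\infty$ and for large $n$,
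$$n\,\mathbb E\big[\|(\Pi_h-\Pi_{h_0})(\widehat b_m-b_m)\|^2\mathbf 1_{\Omega_n}\big|\mathcal G\big]\le CK\Big(h_0+\frac{\delta^2}h\Big).$$
This remainder is thus negligible in probability as $n\to\infty$ and then $h_0\to0$. Since $\Pi_{h_0}\mathbb G^\circ\to\mathbb G^\circ$, the proof is complete. □

### 6.7. Proof of Proposition 2

The log-likelihood ratio equals
$$\frac1{\delta\sqrt n}\sum_{i=1}^n\int_0^1\big(g(X_i)-\bar g_t\big)\,dW_i-\frac{\mathcal I(g)}{2n}+O_{\mathbb P}(n^{-1/2}),$$
where the remainder is the stochastic integral along the direction $\mathbf 1$. By (15), $(g(X_1)-g(\zeta))/\delta\to g'(\zeta)Z_1^*$ in $\mathbb L^2(dt\otimes\mathbb P(\cdot|W_0))$. By the conditional law of large numbers, both $\mathcal I(g)/n$ and the bracket of the first term tend in probability to $\int_0^1g'(\zeta_t)^2v_t\,dt=\iota(g)$. The central limit theorem for continuous martingales, applied given $W_0$, gives the result. □

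## 7. Appendix

**(A1) Comparison with Brownian motion.** Let $Y_t=\int_0^t\mu_u\,du+\varsigma W_t$ on $[0,1]$, where $\mu$ is adapted, $|\mu|\le L'\le L$ and $\varsigma^2\in[1/2,1]$. For a Borel set $H$ of paths, let $P=\mathbb P(Y\in H)$ and $P_0=\mathbb P(\varsigma W\in H)$. Then
$$P\le C\sqrt{P_0},\qquad P_0\le C\sqrt P,\qquad|P-P_0|\le L'.$$
This follows from Girsanov's theorem and the Cauchy–Schwarz and Pinsker inequalities.

**(A2) Density bounds** (Delarue and Menozzi (2010); Menozzi *et al.* (2021), Theorem 1.2(i) and Remark 1.3). Let $dZ=\beta(t,Z)dt+dW$, $Z_0=0$, where $\beta$ is measurable, $|\beta(t,0)|\le K$ and $\beta(t,\cdot)$ is $K$-Lipschitz. Let $\dot\vartheta_t=\beta(t,\vartheta_t)$, $\vartheta_0=0$. For $0<t\le1$, $Z_t$ has a density lying between $c\,t^{-1/2}e^{-C(z-\vartheta_t)^2/t}$ and $C\,t^{-1/2}e^{-c(z-\vartheta_t)^2/t}$, with constants depending only on $K$. Since $|\vartheta_t|\le Ct$, one may replace $\vartheta_t$ by $0$ after changing the constants.

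**(A3) Positivity of local time.** Almost surely, Brownian local time is jointly continuous and, for every $t$, positive on the interior of $W([0,t])$. This follows from Trotter's theorem and the first Ray–Knight theorem (see Revuz and Yor (1999), Chapters VI and XI).
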